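# Online Sampling for Vertex Classification Is Nearly as Powerful as Pool-Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies selective sampling for vertex classification. The vertices of a weighted graph arrive in an adversarial order, and a label can be bought only when its vertex arrives. Existing samplers control their mistakes, but do not relate their labeling cost to the least cost possible. We give a sampler that competes, on every graph and every stream, with the best *pool-based* active learner, which knows the stream in advance and queries any vertices adaptively. Suppose such a learner uses $\mathrm{OPT}$ labels and makes at most $\mu\Phi$ mistakes on every labeling of cutsize $\Phi$. On $n$ vertices and $T$ rounds, our sampler makes $\mathcal O(\mu\Phi\log n)$ expected mistakes with $\mathcal O(\log T+\log n\log\log n)\cdot\mathrm{OPT}$ labels. It tolerates adversarial label noise and takes $\mathcal O(\log n)$ time per round after polynomial preprocessing. Both ratios are optimal up to powers of $\log\log n$, already on unweighted planar graphs. When a mistake ratio $\alpha\ge C\log^4 n$ is allowed, the optimal label ratio is $\Theta(1+\log T/\log\alpha)$. A budgeted variant matches the pool-based minimax trade-off for all cutsizes at once, up to polylogarithmic factors.

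## 1 Introduction

In social, citation and biological networks the links are cheap to observe, while the class of a vertex must be supplied by an annotator. The vertices to be classified often arrive one at a time, in an order that the learner does not control. A selective sampler decides on arrival whether a label is worth its price.

Yang and Li (2020) approach this problem with second-order kernel learning, aiming at few mistakes, few labels and little computation together. They bound the mistakes on arbitrary sequences. Their bound on labels, however, is the sum of the algorithm's own query probabilities, so it does not say whether those labels were needed. The underlying question remains: *how many labels does a given stream on a given graph require, and can an online algorithm come close to that number?*

The most demanding benchmark is a pool-based active learner. It sees the future, chooses the order of its queries, and may query vertices that never arrive. These advantages can be large. On a path with one cut edge, binary search makes no mistakes with $\mathcal O(\log n)$ labels. A sampler that receives the path from left to right and buys $Q$ labels can be forced to make $\Omega(n/Q)$ mistakes. We show that such gaps disappear, on every graph, once the cutsize is given logarithmic slack.

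**Contribution.** We propose online tree sampling (OTS), which keeps one counter per vertex of a random shallow tree. Its mistakes and its labels are both within nearly logarithmic factors of those of the best pool learner (Theorem 1). It is therefore also within these factors of every selective sampler with a guarantee of the same form. A second algorithm takes only a label budget and competes at every cutsize simultaneously (Theorem 2). Finally, we prove that a mistake ratio $\alpha$ and a label ratio $\beta$, both at least 2, must satisfy

$$\beta\log\alpha=\Omega(\log T)\qquad\text{and}\qquad\alpha\log\beta=\Omega(\log n),$$

and that deterministic samplers need $\alpha\beta=\Omega(n)$ (Theorem 3). To our knowledge, these are the first results comparing a selective sampler on general graphs with the optimal number of labels.

## 2 Related Work

With all labels revealed, cutsize mistake bounds are known for the graph perceptron (Herbster and Pontil, 2006) and for tree-based predictors (Cesa-Bianchi et al., 2013). Randomized query rules that preserve worst-case guarantees were given for linear classifiers (Cesa-Bianchi et al., 2006) and for experts (Castro et al., 2023). Gu et al. (2013) and Yang and Li (2020) developed selective sampling on graphs.

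In the pool setting, Guillory and Bilmes (2009) select labels so that the error is at most a fixed multiple of the cutsize. We adopt this form of guarantee. Cohen-Addad et al. (2025) approximate their selection problem with a logarithmically larger budget. Cesa-Bianchi et al. (2010) obtain optimal trade-offs on trees, and Dasarathy et al. (2015) study adaptive queries. All of these learners choose freely which vertices to query.

Our tools come from network algorithms. The random tree is that of Räcke (2008), built on Fakcharoenphol et al. (2004). Andreev et al. (2009) used such decompositions for offline source location. Fakcharoenphol and Kijsirikul (2008) related graph prediction to congestion, and Maggs et al. (1997) ran online algorithms on decomposition trees. Our problem resembles online facility location (Meyerson, 2001), and one lower bound adapts the diamond graphs of Imase and Waxman (1991). The samplers, their comparison with pool learners, and the lower bounds for sampling are the contributions of this paper.

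**Notation.** $G=(V,E,w)$ is a connected graph with $n\ge2$ vertices and positive edge weights, and $h=\lfloor\log_2n\rfloor$. For $C\subseteq V$, $\delta(C)$ is the total weight of the edges leaving $C$. The cutsize $\Phi(y)$ of a labeling $y$ of $V$ is the total weight of the edges whose endpoints have different labels. For a stream $v_1,\dots,v_T$ of vertices, with repetitions allowed, $b(C)=|\{t:v_t\in C\}|$.

## 3 Problem Setting

The stream and its labels $y_1,\dots,y_T$ are arbitrary and fixed in advance. A *sampler* knows $G$, but not the stream or its length. In round $t$ it sees $v_t$ and must predict $y_t$ or query it. It may also predict and then query. We write $Q$ for the number of queries and $M$ for the number of mistakes on unqueried rounds. Our upper bounds also count wrong predictions on queried rounds, and they hold for any number of classes. The noise relative to a labeling $y$ is $\nu(y)=|\{t:y_t\ne y(v_t)\}|$.

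A *pool learner* knows $G$ and the whole stream, and faces a noiseless labeling $y\in\{0,1\}^V$. It queries arbitrary vertices, adaptively and with randomization, and then predicts all of $y(v_1),\dots,y(v_T)$. Its computation is unlimited.

**Definition 1.** *Let $\mu>0$. A pool learner is $\mu$-accurate on a stream if it makes at most $\mu\Phi(y)$ expected mistakes for every $y\in\{0,1\}^V$. Let $\mathrm{OPT}_\mu$ be the infimum, over such learners, of the expected number of queries when $y\equiv0$. A sampler is $(\alpha,\beta)$-competitive on $(G,\mu)$ if, for every stream and every noiseless binary labeling $y$,*

$$\mathbb E[M]\le\alpha\mu\,\Phi(y)\qquad\text{and}\qquad\mathbb E[Q]\le\beta\,\mathrm{OPT}_\mu .$$

Charging the pool learner only on the constant labeling strengthens our upper bounds. Our lower bounds use pool learners that query a fixed set, so they do not depend on this convention.

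We also consider a fixed cutsize. Let $M^*(K,q)$ be the minimax expected number of mistakes on the given stream, over pool learners with at most $q$ queries and binary labelings with $\Phi(y)\le K$.

## 4 Tree Approximation and Label Requirements

### 4.1 A Shallow Random Tree

Consider a rooted tree on $V$, whose edges need not belong to $E$. Let $\pi(u)$ be the parent of $u$, let $V_u$ consist of $u$ and its descendants, and put $\delta_u=\delta(V_u)$. Call a non-root vertex $u$ *cut* by $y$ if $y(u)\ne y(\pi(u))$, and define

$$\Psi(y)=\sum_{u\text{ cut by }y}\delta_u .$$

The following is Räcke's theorem with a bound on the depth. We include a proof because the depth matters later.

**Lemma 1.** *One can draw in polynomial time a rooted tree on $V$ of depth at most $h$ such that $\mathbb E[\Psi(y)]\le\sigma\Phi(y)$ for every labeling $y$, where $\sigma=\mathcal O(\log n)$.*

*Proof.* We use the theorem of Fakcharoenphol et al. (2004) in the following form. For any metric $d$ on $V$, one can compute in polynomial time a laminar family of clusters, containing $V$ and all singletons, with

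$$\sum_{C\ne V}\delta(C)\,\mathrm{diam}_d(C^+)\le\sigma_0\sum_{\{a,a'\}\in E}w_{aa'}\,d(a,a'),\qquad\sigma_0=\mathcal O(\log n). \tag{1}$$

Here $C^+$ is the smallest cluster strictly containing $C$.

Let each singleton be led by its element, and each other cluster by the leader of one of its largest children. Let $V_u$ be the largest cluster led by $u$. If $V_u\ne V$, let $\pi(u)$ be the leader of $V_u^+$. In the resulting tree, the subtree of $u$ is exactly $V_u$. Since $V_u$ was not the chosen child of $V_u^+$, we have $|V_{\pi(u)}|\ge2|V_u|$. Hence the depth is at most $h$.

Given a positive probability vector $(x_e)_{e\in E}$, apply this construction to the shortest-path metric with lengths $x_e/w_e$. Join each non-root $u$ to $\pi(u)$ by a shortest path $P_u$ in $G$, and set $L_e=w_e^{-1}\sum_{u:e\in P_u}\delta_u$. Both ends of $P_u$ lie in $V_u^+$, so (1) gives

$$\sum_ex_eL_e=\sum_u\delta_u\,d(u,\pi(u))\le\sigma_0 .$$

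Start from $z=0\in\mathbb R^E$. Repeatedly take $x_e\propto\exp(z_e)$, build the tree, and add $\lambda L$ to $z$, where $\lambda=1/\max_eL_e$. Stop after the first step at which $Z=\max_ez_e\ge2\ln|E|$. Each step adds 1 to some coordinate, so there are polynomially many steps.

Since $e^a\le1+2a$ on $[0,1]$, each step raises $\ln\sum_e\exp(z_e)$ by at most $2\lambda\sigma_0$. Thus $Z\le\ln|E|+2\sigma_0\sum\lambda$, and so $Z\le4\sigma_0\sum\lambda$. Drawing one of the trees with probability proportional to its $\lambda$ gives $\mathbb E[L_e]\le4\sigma_0$ for every $e$.

If $u$ is cut by $y$, then $P_u$ contains an edge cut by $y$. Therefore $\Psi(y)\le\sum_{e\text{ cut}}w_eL_e$, and we may take $\sigma=4\sigma_0$. □

### 4.2 What a Pool Learner Must Pay

Call a set $C\subseteq V$ *dense* if $b(C)>2\mu\,\delta(C)$.

**Lemma 2.** *Any family of disjoint dense sets has at most $2\,\mathrm{OPT}_\mu$ members.*

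*Proof.* Run a $\mu$-accurate learner on $y\equiv0$. The cutsize is zero, so it almost surely predicts 0 in every round. Let $p$ be the probability that it queries no vertex of a dense set $C$. On this event its run on the indicator of $C$ is identical, and makes $b(C)$ mistakes. Hence $p\,b(C)\le\mu\delta(C)$, which gives $p<1/2$. Each dense set therefore receives at least $1/2$ query in expectation. □

**Lemma 3.** *Let $C_1,\dots,C_N$ be disjoint sets with $b(C_i)\ge s$, where $N\ge4q$. Let $1\le r\le N$, and suppose that $\sum_{i\in A}\delta(C_i)\le K$ whenever $|A|\le r$. Then $M^*(K,q)\ge rs/8$.*

*Proof.* Put $r'=\min(r,\lceil N/2\rceil)$. Then $r'\ge r/2$ and $N-r'+1\ge\max(r',N/2)$. Draw a uniform $r'$-subset $A$ of the indices and a uniform $i\in A$, and let $A'=A\setminus\{i\}$. Let $y_A$ and $y_{A'}$ be the indicators of the corresponding unions of sets. Both have cutsize at most $K$.

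Fix a learner with $q$ queries and at most $m$ expected mistakes on such labelings. Run it on $y_A$ and $y_{A'}$ with the same coins. Given $A'$, the index $i$ is uniform among $N-r'+1$ values. So the run on $y_{A'}$ avoids $C_i$ with probability at least $1/2$. The two runs then coincide, and together they make at least $s$ mistakes on $C_i$.

On the other hand, the expected number of mistakes on $C_i$ is at most $m/r'$ under $y_A$, and at most $m/(N-r'+1)\le m/r'$ under $y_{A'}$. Thus $2m/r'\ge s/2$. □

## 5 Online Tree Sampling

### 5.1 Competitive Sampling

Round $t$ creates a *request* at $v_t$, which climbs the tree until some vertex keeps it. A vertex $u$ passes on a number of requests proportional to $\mu\delta_u$. If $u$ is cut, these requests may be misclassified, but $\Psi$ pays for them. Later requests are served at $u$ by copying the label of an earlier request that was chosen at random. Random choice makes every label unlikely to be copied often.

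The algorithm has an integer base $\rho\ge2$ and integer grades $g_u\in[1,\Gamma]$. We use two settings.

- *Plain:* $\rho=2$, $g_u=1$ and $\Gamma=1$.
- *Graded:* $\rho\ge2h+2$, $g_u=1+2(h-\mathrm{depth}(u))$ and $\Gamma=2h+1$.

**Definition 2.** *Let $s_u$ be the least number in $\{1,\rho,\rho^2,\dots\}$ with $s_u\ge8\mu\delta_u$, and let $m_u=\lfloor s_u/(h+1)\rfloor$. Set*

$$(\tau_u,c_u)=\begin{cases}(0,0)&\text{if }s_u=1,\\ \big(g_us_u,\ (g_u+1)s_u\big)&\text{if }s_u>1.\end{cases}$$

*Vertex $u$ passes its first $c_u$ requests to its parent and keeps the rest. The kept requests are divided into consecutive blocks of lengths $m'_u,\rho m'_u,\rho^2m'_u,\dots$, where $m'_u=\max(1,m_u)$. If $m_u\ge1$, the passed requests numbered $\tau_u+1,\dots,c_u$ form one more block, called the window, which precedes the others.*

The root has $\delta_u=0$, so it keeps all its requests. The window lets a vertex begin with long blocks. Without it, each vertex on a long chain could spend $\log_\rho T$ labels on the same part of the stream.

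---

**Algorithm 1** OTS: online tree sampling

**Input:** graph $G$, parameter $\mu$, plain or graded setting.
**Initialize:** draw the tree of Lemma 1 and set all counters to zero.
**for** $t=1,\dots,T$ **do**

1. Receive $v_t$. Move its request up the tree until some vertex $u$ keeps it, incrementing the counter of every vertex visited.
2. Whenever a block opens, mark one of its positions uniformly at random.
3. If the request's block at $u$ has a preceding block, predict the label stored for that block.
4. If the request occupies a marked position at any visited vertex, query $y_t$ and store it for each such block.

**end for**

---

A kept block with no predecessor has length one, so its request is queried. Every round is therefore predicted or queried.

**Theorem 1.** *For every graph, stream and label sequence, and every labeling $y$, OTS in the plain setting satisfies*

$$\mathbb E[M]\le4\nu(y)+128\,\sigma\mu\Phi(y),\qquad Q\le4\,\mathrm{OPT}_\mu\Big(\log_2T+(h+1)\big(3+\log_2(6h+6)\big)\Big).$$

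*In the graded setting it satisfies*

$$\mathbb E[M]\le(\rho+2)\big(\nu(y)+16\rho(h+1)\,\sigma\mu\Phi(y)\big),\qquad Q\le4\,\mathrm{OPT}_\mu\,(6+7\log_\rho T).$$

*The bounds on $Q$ hold with probability one. Each round visits at most $h+1$ vertices.*

**Remark:** The plain setting has $\alpha=\mathcal O(\log n)$ and $\beta=\mathcal O(\log T+\log n\log\log n)$. The graded setting has $\alpha=\mathcal O(\rho^4)$. Hence, for a universal constant $C$ and every $\alpha\ge C\log^4n$, taking $\rho$ of order $\alpha^{1/4}$ gives $\beta=\mathcal O(1+\log T/\log\alpha)$.

*Proof.* Fix the tree. The routes of the requests and the blocks are then determined by the stream, and only the marks are random.

*Mistakes.* Call request $t$ *tainted* if $y_t\ne y(v_t)$, or if some vertex cut by $y$ passes it on. An untainted request has $y_t=y(u)$ at every vertex $u$ that it visits. When $s_u>1$ we have $s_u<8\rho\mu\delta_u$. The number $X$ of tainted requests therefore satisfies

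$$X\le\nu(y)+\sum_{u\text{ cut}}c_u\le\nu(y)+8\rho(\Gamma+1)\mu\,\Psi(y). \tag{2}$$

A prediction can be wrong only if the request being served or the request being copied is tainted.

We bound the expected number of predictions that copy a given request. In its kept block, of length $\ell$, it is marked with probability $1/\ell$ and is then copied at most $\rho\ell$ times. In a window at $u$, it is marked with probability $1/s_u$ and is then copied at most $m_u\le s_u/(h+1)$ times. It lies in at most $h$ windows. So it is copied at most $\rho+1$ times in expectation, and

$$\mathbb E[M\mid\text{tree}]\le(\rho+2)X. \tag{3}$$

Combining (2), (3) and Lemma 1 proves both mistake bounds.

*Queries at one vertex.* Let $a_u$ be the total number of requests that reach $u$, and call $u$ *active* if $a_u>\tau_u$. An inactive vertex opens no block and passes on all its requests. An active vertex has $s_u\le a_u\le T$.

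Let $q_u$ be the number of blocks opened at $u$, so that $Q\le\sum_uq_u$. If $j\ge2$ kept blocks have opened, then $m'_u\rho^{j-2}\le a_u$. Also $s_u/(2h+2)\le m'_u\le s_u$. Allowing for the window, every active $u$ satisfies

$$q_u\le3+\log_\rho\frac{(2h+2)\,a_u}{s_u}. \tag{4}$$

*Regions.* The active vertices form a forest under the ancestor relation. The *active children* of $u$ are its children in this forest. Define the region

$$R_u=V_u\setminus\bigcup_{u'}V_{u'},$$

where $u'$ ranges over the active children of $u$. The regions are disjoint. A request reaching $u$ either starts in $R_u$ or was passed on by an active child. Therefore

$$a_u\le b(R_u)+\sum_{u'}c_{u'},\qquad\delta(R_u)\le\delta_u+\sum_{u'}\delta_{u'}. \tag{5}$$

Call an active vertex *ordinary* if it has exactly one active child and its region is not dense. Call all other active vertices *special*.

A leaf of the forest has $b(R_u)\ge s_u>2\mu\delta_u$, so its region is dense. By Lemma 2, at most $2\,\mathrm{OPT}_\mu$ regions are dense. The number of vertices with two or more active children is at most the number of leaves. Hence there are at most $4\,\mathrm{OPT}_\mu$ special vertices.

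*Telescoping.* Let $u$ be ordinary, with active child $u'$. By (5),

$$b(R_u)\le2\mu(\delta_u+\delta_{u'})\le\frac{s_u+s_{u'}}4. \tag{6}$$

Thus $a_u\le(\Gamma+1)s_{u'}+(s_u+s_{u'})/4$. Since $s_u\le a_u$, we obtain $a_u\le\frac{4\Gamma+5}3s_{u'}\le3\Gamma s_{u'}$. Put $\kappa=3+\log_\rho\big(6\Gamma(h+1)\big)$. Then (4) gives

$$q_u\le\kappa+\log_\rho\frac{s_{u'}}{s_u}\quad(u\text{ ordinary}),\qquad q_u\le\kappa+\log_\rho\frac T{s_u}\quad(u\text{ special}).$$

Partition the forest into runs $u_0,u_1,\dots,u_\ell$, where $u_0$ is special and each later $u_i$ is ordinary with active child $u_{i-1}$. Along a run the logarithms telescope:

$$\sum_{i=0}^\ell q_{u_i}\le(\ell+1)\kappa+\log_\rho T. \tag{7}$$

There are at most $4\,\mathrm{OPT}_\mu$ runs, and $\ell\le h$. This proves the plain query bound.

*Short runs in the graded setting.* We claim that $s_u<s_{u'}$ for every ordinary $u$. Suppose instead that $s_u\ge s_{u'}$. If $s_{u'}=1$, then $c_{u'}=0$ and $b(R_u)\ge a_u\ge s_u$. If $s_{u'}>1$, then $g_u\ge g_{u'}+2$ gives

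$$b(R_u)\ge a_u-c_{u'}>g_us_u-(g_{u'}+1)s_u\ge s_u .$$

Both cases contradict (6).

So $s_u$ falls by a factor of at least $\rho$ at each step of a run, and $\ell\le\log_\rho T$. Moreover $6\Gamma(h+1)\le3\rho^2\le\rho^3$, so $\kappa\le6$. The right side of (7) is at most $6+7\log_\rho T$, which completes the proof. □

**Remark:** Yang and Li require a prediction before every query. OTS omits one only for the first kept request at a vertex with $m_u=0$. On an unweighted graph with $8\mu\ge h+1$, the root is the only such vertex. Theorem 1 then holds in their protocol with one additional mistake.

**Remark:** The gain over mistake-driven kernel sampling can be polynomial. Present the $T$ leaves of a star, so that $\mathrm{OPT}_1=1$. Run the OKSG algorithm of Yang and Li with a positive kernel and weights that treat the leaves symmetrically. Give the first leaf the label that causes an update. The query probability then stays at some value $p$ until the next queried mistake. On the constant labeling, OKSG buys $p(T-1)$ further labels in expectation. If all other vertices have the opposite label, then $\Phi=1$ and it errs until its next query. Under any tuning it therefore needs $\Omega(\sqrt T)$ labels or makes $\Omega(\sqrt T)$ mistakes. For OTS both numbers are polylogarithmic.

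### 5.2 Budgeted Sampling

OTS competes with guarantees that are linear in the cutsize. A pool learner may instead be tailored to one cutsize $K$ and one budget $q$. We now compete with all values of $K$ at once. In this subsection the edge weights lie in $[1,W]$, and $J=\lfloor\log_2T\rfloor+1$.

The requests numbered $2^j,\dots,2^{j+1}-1$ at a vertex $u$ form its *batch* $j$. For non-root $u$, the *type* of this batch is $(\mathrm{depth}(u),\,j,\,\lfloor\log_2\delta_u\rfloor)$.

---

**Algorithm 2** BTS: budgeted tree sampling

**Input:** graph $G$, integer $q\ge1$.
**Initialize:** draw the tree of Lemma 1.
**for** $t=1,\dots,T$ **do**

1. Receive $v_t$ and move its request up the tree until it enters a kept batch.
2. When a batch opens at $u$, keep it if $u$ is the root or if fewer than $4q$ batches of its type have been kept. Otherwise pass all its requests to the parent.
3. Divide each kept batch into blocks of lengths $1,2,4,\dots$. Within the batch, mark, predict and query as in Algorithm 1.

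**end for**

---

**Theorem 2.** *BTS makes $\mathcal O(qJ^2\log n\log(nW))$ queries. For every stream, label sequence, labeling $y$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ over the tree,*

$$\mathbb E[M\mid\text{tree}]\le3\nu(y)+48\,hJ\cdot M^*\!\big(2\sigma\Phi(y)/\varepsilon,\ q\big).$$

*Proof.* There are at most $hJ(1+\log_2(n^2W))$ types, each with at most $4q$ kept batches. The root has at most $J$ batches. Every kept batch costs at most $J$ queries. This proves the query bound.

Let $f_u$ be the number of requests passed on by $u$. Each request is copied at most twice in expectation, so the argument for (3) gives

$$\mathbb E[M\mid\text{tree}]\le3\Big(\nu(y)+\sum_{u\text{ cut}}f_u\Big).$$

For a cut vertex with $f_u>0$, let $j(u)$ be the last batch that it passes on. Then $f_u<2^{j(u)+1}$. Group these vertices by depth and by $j(u)$, obtaining at most $hJ$ groups.

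Fix a nonempty group $U$ with batch index $j$, and let $u^*\in U$ minimize $\delta_u$. Batch $j$ of $u^*$ was passed on. Hence $4q$ vertices of the same depth kept their batch $j$ and have $\delta_u<2\delta_{u^*}$. None of them is in $U$.

The sets $V_u$ of these vertices and of the members of $U$ are disjoint, and each has $b(V_u)\ge2^j$. Any $|U|$ of them have total boundary at most $2\sum_{u\in U}\delta_u\le2\Psi(y)$. Lemma 3 now gives

$$\sum_{u\in U}f_u\le2^{j+1}|U|\le16\,M^*(2\Psi(y),q).$$

Sum over the groups. By Lemma 1 and Markov's inequality, $\Psi(y)\le\sigma\Phi(y)/\varepsilon$ with probability at least $1-\varepsilon$, and $M^*$ is nondecreasing in its first argument. □

**Remark:** Some increase of the cutsize is necessary in Theorem 2. On the path of Section 1, $M^*(1,q)=0$ already for $q=\mathcal O(\log n)$, while a sampler with polylogarithmically many labels can be forced to make a nearly linear number of mistakes.

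## 6 Lower Bounds

The following bounds apply to all samplers, including those that adapt to the observed labels and use unlimited computation.

**Theorem 3.** *Let $\alpha,\beta\ge1$. Suppose a sampler is $(\alpha,\beta)$-competitive with $\mu=1$ on all unweighted planar graphs with at most $n$ vertices, even if only for streams without repeated vertices. Then*

$$\text{(i)}\quad\beta\ge\frac12\left\lfloor\frac{\log(n-1)}{\log(2\lceil\alpha\rceil+1)}\right\rfloor,\qquad\qquad\text{(ii)}\quad\alpha\ge\frac14\left\lfloor\frac{\log(n/2)}{\log(2\lceil6\beta\rceil)}\right\rfloor .$$

*(iii) If the sampler is deterministic, then $(\alpha+1)\beta\ge n-1$.*

**Remark:** Part (i) has $T=n-1$ and holds even if the sampler knows the stream. It matches the graded setting of Theorem 1 up to a constant factor. Part (ii) uses the fact that the sampler does not know when the stream will end. It shows that any polylogarithmic label ratio forces $\alpha=\Omega(\log n/\log\log n)$.

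### 6.1 The Cost in Labels

*Proof of (i) and (iii).* Present the $T=n-1$ leaves of a star. Querying the center and copying its label is 1-accurate, so $\mathrm{OPT}_1\le1$. On $y\equiv0$, the sampler almost surely predicts 0 in every unqueried round.

Let $A=\lceil\alpha\rceil$, and let $s\ge1$ satisfy $(2A+1)s\le T$. Let $p$ be the probability that, on $y\equiv0$, no query occurs in rounds $s+1,\dots,(2A+1)s$. Now label the first $s$ leaves 0 and all other vertices 1. This labeling has cutsize $s$. With probability $p$ the sampler errs in all $2As$ of these rounds. Thus $2Asp\le\alpha s$, and $p\le1/2$.

Taking $s=1,\,2A+1,\,(2A+1)^2,\dots$ gives disjoint intervals. On $y\equiv0$, each receives at least $1/2$ query in expectation. This proves (i).

A deterministic sampler queries a fixed set of $q\le\beta$ leaves on $y\equiv0$. Label those leaves 0 and all other vertices 1. The run is unchanged, so $T-q\le\alpha q$. This proves (iii). □

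### 6.2 The Cost in Mistakes

*Proof of (ii).* Let $k=\lceil6\beta\rceil$, and let $D$ be the largest integer with $2(2k)^D\le n$. We may assume $D\ge1$.

*The graph.* Let $H_0$ be a single edge $\{z_0,z_1\}$. Obtain $H_i$ by replacing each edge of $H_{i-1}$ with $k$ parallel paths of length two. The new vertices have *level* $i$, and their two *parents* are the endpoints of the replaced edge. To form $G$, take $H_D$ and attach $k^{D-i}$ pendant leaves to each vertex of level $i\ge1$. This graph is planar, and its number of vertices is

$$2+\sum_{i=1}^Dk(2k)^{i-1}(1+k^{D-i})\le2(2k)^D\le n .$$

*The labeling and the stream.* Set $y(z_0)=0$ and $y(z_1)=1$. Level by level, each vertex independently copies the label of a uniformly chosen parent. Each pendant leaf copies its neighbor. Call a vertex *open* if its parents have different labels.

Each cut edge of $H_{i-1}$ produces $k$ open vertices, and each of these is incident to exactly one cut edge of $H_i$. So there are $k^i$ open vertices of level $i$, and $\Phi(y)=k^D$. By induction, every parent of an open vertex is open or belongs to $\{z_0,z_1\}$.

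The stream has $D$ phases. Phase $i$ goes through the open vertices of level $i$ in a fixed order and presents the pendant leaves of each. The first $i$ phases depend only on labels of levels below $i$.

*A pool learner for the first $i$ phases.* Fix such a prefix. Query $z_0$, $z_1$ and the open vertices of levels below $i$. This set is determined by the prefix and has size

$$2+k+\dots+k^{i-1}\le3k^{i-1}.$$

Predict each leaf of an earlier phase by its neighbor's label. Predict the leaves of an open level-$i$ vertex $x$ by the label of the first parent of $x$.

Consider any labeling $y'$. If a leaf is misclassified, then either its pendant edge is cut, or it is attached to such an $x$ whose label differs from that of its first parent. In the latter case, the edge of $H_i$ joining $x$ to that parent has become a subgraph of $G$ with $k^{D-i}$ edge-disjoint paths between them. Each path contains a cut edge, and these edges pay for the $k^{D-i}$ leaves of $x$. The subgraphs for different $x$ are edge-disjoint. Hence the learner makes at most $\Phi(y')$ mistakes, and $\mathrm{OPT}_1\le3k^{i-1}$ for this prefix.

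*The sampler.* The stream could end after phase $i$. The sampler therefore makes at most $3\beta k^{i-1}\le k^i/2$ expected queries up to that time. In expectation, at least $k^i/2$ open vertices of level $i$ have none of their leaves queried.

Fix a level-$i$ vertex $x$. Condition on the sampler's coins and on the labels of all other vertices of levels $1,\dots,i$, and suppose $x$ is open. Then $y(x)$ is uniform. The event that no leaf of $x$ is queried does not depend on $y(x)$, and on this event neither do the predictions on those leaves. On this event the sampler therefore makes $k^{D-i}/2$ expected mistakes on them.

Each phase thus contributes at least $k^D/4$ expected mistakes. Some labeling in the support has $\mathbb E[M]\ge D\,\Phi(y)/4$, so $\alpha\ge D/4$. □

## 7 Conclusion

In vertex classification under a cutsize guarantee, foresight, free choice of queries and adaptivity to the labels are together worth only nearly logarithmic factors, and logarithmic factors are unavoidable up to $\log\log n$ terms. The sampler that shows this never uses a label to decide a query, and it needs no matrix computation in any round.

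Two limitations remain. With a polylogarithmic label ratio, we place the best mistake ratio between $\log n/\log\log n$ and $\log n$ without determining it. The guarantees also assume that the stream and labels are fixed in advance. Theorem 3(iii) shows that they cannot hold against an adversary who knows the sampler's coins.

## References

K. Andreev, C. Garrod, D. Golovin, B. Maggs, and A. Meyerson. Simultaneous source location. *ACM Transactions on Algorithms*, 6(1), 2009.

R. M. Castro, F. Hellström, and T. van Erven. Adaptive selective sampling for online prediction with experts. In *NeurIPS*, 2023.

N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *J. Mach. Learn. Res.*, 7:1205–1230, 2006.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Active learning on trees and graphs. In *COLT*, 2010.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *J. Mach. Learn. Res.*, 14, 2013.

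V. Cohen-Addad, S. Lattanzi, and S. Meierhans. Algorithms and hardness for active learning on graphs. In *ICML*, 2025.

G. Dasarathy, R. Nowak, and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. In *COLT*, 2015.

J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv preprint, 2008.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3):485–497, 2004.

Q. Gu, C. C. Aggarwal, J. Liu, and J. Han. Selective sampling on graphs for classification. In *KDD*, pages 131–139, 2013.

A. Guillory and J. Bilmes. Label selection on graphs. In *NIPS*, 2009.

M. Herbster and M. Pontil. Prediction on a graph with a perceptron. In *NIPS*, pages 577–584, 2006.

M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4(3):369–384, 1991.

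B. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. In *FOCS*, 1997.

A. Meyerson. Online facility location. In *FOCS*, 2001.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, pages 255–264, 2008.

P. Yang and P. Li. Adaptive online kernel sampling for vertex classification. In *AISTATS*, PMLR 108, 2020.
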